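\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\err}{\operatorname{err}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Price of a Local Line Search for\\ Quadratic Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Line searches choose the scalar coefficients of a descent method from network-wide sums. We determine how large a neighborhood is needed to do without these sums. The setting is network flow with quadratic costs, or equivalently the Newton system of a smooth problem, in exact arithmetic. In our rules each node picks its coefficients from the history of its own variable, so the search itself sends no messages. There are two regimes. Suppose first that the centralized method takes $k$ steps and is stable, meaning that its error polynomial is bounded by one on the whole admissible spectral range. Then a convex local rule matches its error on every instance, within a factor $2\sqrt{2k+1}$ after $2k$ exchanges and within a factor $2\sqrt2$ after $4k$. The radius of the first rule cannot be reduced by a single hop. Suppose next that the coefficients are unrestricted, as in conjugate gradients, and that $k$ steps halve the error for every demand with a given spectrum. Then a nonconvex local rule needs $k^2$ exchanges, up to factors polylogarithmic in $k$, in the accuracy and in a known lower bound on the spectral gap. In the worst case every local algorithm needs $\Omega(k^2)$ hops, even on a cycle. The upper bound rests on a new inequality: the worst-case iteration count of conjugate gradients for a union of two spectra is at most the product of the two counts, up to a factor polylogarithmic in the condition number.
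\end{abstract}

\section{Introduction}

A dual descent method for a network flow problem does two kinds of work. It forms directions, which takes exchanges between neighbors, and it combines them with scalar coefficients, which usually takes sums over the entire network. The Armijo rule, exact line search and conjugate gradients all follow this pattern. Their global sums are what lets them adapt to a network about which nothing is known in advance.

Zargham, Ribeiro and Jadbabaie \cite{zrj} asked whether the coefficients can be chosen from the same neighborhood information as the directions. For the Accelerated Dual Descent (ADD) directions of \cite{add} they proposed local Armijo tests, followed by a network-wide minimum that restores a common stepsize. Their work raises a quantitative question. If a method with global line searches reaches some accuracy in $k$ steps, how many hops does a method with no global operation need?

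Earlier work gives partial answers. Recent adaptive methods reach a common stepsize through repeated minima \cite{ksg,cks}, and do not try to compete with the best choice of coefficients. Momentum and polynomial methods are fast, but are tuned with the spectral gap \cite{gsj}, the number of nodes \cite{ols} or the spectral dimension \cite{bbg}. Regularized extrapolation \cite{sab} adapts to the instance by means of global inner products. Closest to our approach are consensus methods in which each node extrapolates its own sequence \cite{sh,kf,cm,yuan}. Their guarantees are asymptotic, or concern termination after a number of steps governed by a minimal polynomial, whose degree can be the number of nodes. The slow transport of data in conjugate gradients is studied experimentally in \cite{rude}.

We answer the question for the Newton system of a network flow problem, which is the whole problem when costs are quadratic (Section II). Arithmetic is exact and messages are real numbers. The network runs one fixed recursion, and each node then solves a private problem on the numbers it has seen (Section III). The price depends on which centralized coefficients are allowed.
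\begin{enumerate}
\item[(i)] \emph{Stable coefficients cost a factor of two.} Call a $k$-step method stable if its error polynomial is bounded by one on the whole admissible spectral range. This covers ADD with backtracking from the unit step, and Chebyshev acceleration tuned to the gap. A convex local rule with $2k$ exchanges is within a factor $2\sqrt{2k+1}$ of the best stable method on every instance, and with $4k$ exchanges the factor is $2\sqrt2$ (Section IV-A). With one hop less than the first rule, no finite factor is possible (Section V).
\item[(ii)] \emph{Arbitrary coefficients cost a square.} Suppose that conjugate gradients halves the error in $k$ steps for all demands with the spectrum of the given one. A nonconvex local rule reaches relative error $\varepsilon$ in $O(k^2\ell^2(\ell^2+\log(k/\varepsilon)))$ exchanges, where $\ell=\log(32/\gamma)$ and $\gamma$ is any known lower bound on the gap (Section IV-C). On a cycle, relative error below $1/2$ for all such problems requires $\Omega(k^2)$ hops, whatever the message size (Section V).
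\end{enumerate}
The number of nodes does not appear in the upper bounds. The rule in (ii) settles the amount of communication only. We do not claim that its private problem can be solved efficiently or is robust to rounding.

Several ingredients are borrowed. The rule in (i) is a norm-constrained version of the APES filter \cite{apes}, and its analysis commutes two filters as in adaptive denoising \cite{jn}. Result (ii) needs a product bound for the iteration count on a union of two spectra (Section IV-B). Bounds of this kind are known for outliers and separated intervals \cite{al,bsls}, whereas our two spectra may interlace arbitrarily. The proof uses a planar crossing inequality of the type studied by Fomin \cite{fomin}, and the gap counting argument of Christiansen, Simon and Zinchenko \cite{csz}.

\section{Network Optimization}

Let $A$ be the incidence matrix of a connected network with $n\ge2$ nodes, and let $b$ be a demand vector with $\one'b=0$. The flow problem is
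\[
\text{minimize }\sum_e\phi_e(x^e)\qquad\text{subject to }Ax=b,
\]
where the costs are twice differentiable with $\phi_e''>0$. Logarithms are natural unless a base is shown.

\subsection{Dual Formulation}

At prices $\lambda$, edge $e=(i,j)$ carries the flow $x^e(\lambda)=(\phi_e')^{-1}(\lambda^i-\lambda^j)$, which we assume to exist. The dual function has gradient $g=Ax(\lambda)-b$. Its Hessian is the Laplacian $H=AWA'$, where $W$ is diagonal with entries $w_e=1/\phi_e''(x^e(\lambda))$. We study the Newton system
\begin{equation}\label{newton}
Hd=-g .
\end{equation}
For the costs $\phi_e(x)=x^2/(2w_e)$ and $\lambda=0$, a solution $d$ gives the optimal flow $WA'd$.

Write $H=D-B$ with $D$ the diagonal of $H$, and put
\[
P=D^{-1}B,\qquad Q=\tfrac12(I-P).
\]
The matrix $Q$ is self-adjoint for the inner product $u'Dv$. Its eigenvalues lie in $[0,1]$ and its kernel is spanned by $\one$. Let $d^*$ be the solution of \eqref{newton} with $\one'Dd^*=0$. The \emph{spectrum of the problem} is the set $S\subset(0,1]$ of eigenvalues of $Q$ along which $d^*$ has a nonzero component. It is contained in the nonzero spectrum of $Q$, and $\min S$ is called the gap.

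\subsection{Accelerated Dual Descent and Centralized Line Searches}

The ADD direction with $N$ terms is $-\sum_{j<N}P^jD^{-1}g=(I-P^N)d^*$. More generally, a \emph{$k$-step method} is any procedure that returns a linear combination of the vectors $P^jD^{-1}g$ with $j<k$. Its coefficients may depend on all data in the network. Its output has the form
\[
d=d^*-p(Q)d^*,\qquad p\in\mathcal P_k:=\{p\text{ real}:\ \deg p\le k,\ p(0)=1\}.
\]
Conjugate gradients with preconditioner $D$ selects the $p\in\mathcal P_k$ that minimizes the error in the norm $(z'Hz)^{1/2}$.

We call $p$ \emph{$\Lambda$-stable} if $|p|\le\Lambda$ on $[0,1]$, and \emph{stable} if this holds with $\Lambda=1$. An ADD step for \eqref{newton} with stepsize $\alpha\in[0,1]$ multiplies $p$ by $1-\alpha+\alpha(1-2s)^N$. Hence every backtracking search that starts from the unit step is stable. So are the Jacobi polynomial iterations of \cite{bbg}. Conjugate gradients need not be, because its polynomial can be very large away from $S$.

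For a compact set $S\subset(0,\infty)$ define
\[
M_k(S)=\min_{p\in\mathcal P_k}\ \max_{s\in S}|p(s)| .
\]
If $S$ is a set of eigenvalues of $Q$, then $M_k(S)$ equals the worst relative error of $k$ conjugate gradient steps over problems with spectrum in $S$ \cite{green}. Thus $M_k(S)\le1/2$ says exactly that global line searches can halve the error of all these problems in $k$ steps. The shifted Chebyshev polynomial gives the classical bound
\begin{equation}\label{cheb}
M_k([a,a'])\le2\exp\bigl(-2k\sqrt{a/a'}\bigr),
\end{equation}
and for $a'=1$ that polynomial is stable.

\section{Local Line Search}

One may want the prices at the nodes or the price differences on the edges, and we treat both cases together. The \emph{observers} are either all nodes or all edges. For $z\in\mathbb R^n$, node $o=i$ has the reading $[z]_o=z^i$ and the weight $\mu_o=D_{ii}$. Edge $o=(i,j)$ has the reading $[z]_o=z^i-z^j$ and the weight $\mu_o=w_o$. Put $\|z\|^2=\sum_o\mu_o[z]_o^2$, which is $z'Dz$ or $z'Hz$. The eigenspaces of $Q$ are orthogonal in both cases. Therefore
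\begin{equation}\label{calc}
\|f(Q)z\|\le\max_{s\in S}|f(s)|\,\|z\|
\end{equation}
for every polynomial $f$ and every $z$ in the span of the eigenspaces belonging to $S$.

Each observer outputs a number $c_o$, and the error is
\[
\err=\Bigl(\sum_o\mu_o\bigl(c_o-[d^*]_o\bigr)^2\Bigr)^{1/2}.
\]
Edge outputs need not be differences of node values. An algorithm is \emph{$R$-hop} if $c_o$ depends on $g$ only through the entries within $R$ hops of the node $o$, or of an endpoint of the edge $o$.

Both of our algorithms begin with the parameter-free recursion
\begin{equation}\label{probe}
z_0=0,\qquad z_1=-D^{-1}g,\qquad z_{j+1}=2Pz_j-z_{j-1}+2z_1 .
\end{equation}
Let $T_j$ be the Chebyshev polynomial, $T_j(\cos\theta)=\cos j\theta$. Since $z_1=(I-P)d^*$, induction gives
\begin{equation}\label{wave}
z_j=d^*-T_j(P)d^* .
\end{equation}
An observer records its readings $y_j=[z_j]_o$ for $0\le j\le N$ and sets $y_{-j}=y_j$. This takes at most $N$ exchanges of one number between neighbors and is an $(N-1)$-hop computation, like the ADD direction with $N$ terms. No further communication takes place.

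\begin{algorithm}\label{a1}
The parameters are integers $k\ge1$, $r\ge0$ and a scalar $\Lambda\ge1$. Put $m=k+r$, $N=2m$ and $\beta=\Lambda/\sqrt{2r+1}$. Each observer forms the matrix $Y=[y_{t+j}]_{|t|,|j|\le m}$, solves
\[
\min_{\alpha\in\mathbb R^{2m+1},\ c\in\mathbb R}\ \|Y\alpha-c\one\|_2
\qquad\text{subject to }\one'\alpha=1,\quad\|\alpha\|_2\le\beta,
\]
and outputs the value $c$ of any minimizer.
\end{algorithm}

The vector $\alpha$ plays the role of the stepsizes. The observer applies it to every time shift of its record and keeps the choice whose result varies least. This is a least squares problem on a ball. It is feasible, because the uniform vector $\alpha$ satisfies the constraints.

\begin{algorithm}\label{a2}
The parameters are integers $N,k\ge1$ and a scalar $\gamma\in(0,1)$. Each observer minimizes $\sum_l|a_l|$ over $a_0,\dots,a_N\in\mathbb R$ and $s_0,\dots,s_N\in[\gamma,1]$, subject to
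\[
M_k(\{s_0,\dots,s_N\})\le\tfrac12,\qquad
y_j=\sum_{l}a_l\bigl(1-T_j(1-2s_l)\bigr)\quad(0\le j\le N).
\]
It outputs $c=\sum_la_l$ for any minimizer.
\end{algorithm}

Here the observer explains its record by a spectrum on which a global search would be fast. That spectrum may be unrelated to the true one. The analysis shows that the output is accurate all the same.

\section{Analysis}

\subsection{Stable Stepsizes}

Different observers in Algorithm \ref{a1} select different coefficients. The first lemma explains why they do not have to agree.

\begin{lemma}\label{swap}
Let $c$ be the output of an observer in Algorithm \ref{a1}. For every $a\in\mathbb R$ and every $\psi$ with $\one'\psi=1$ and $\|\psi\|_2\le\beta$,
\[
|c-a|\le2\beta\,\|Y\psi-a\one\|_2 .
\]
\end{lemma}
\begin{proof}
Let $(\alpha,c)$ be the minimizer. The matrix $Y$ is symmetric, so
\[
c-a=\psi'(c\one-Y\alpha)+\alpha'(Y\psi-a\one).
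\]
The pair $(\psi,a)$ is feasible, so $\|Y\alpha-c\one\|_2\le\|Y\psi-a\one\|_2$. Apply the Cauchy--Schwarz inequality to both terms.
\end{proof}

\begin{theorem}\label{stable}
On every network and for every $g$ with $\one'g=0$, Algorithm \ref{a1} satisfies
\begin{equation}\label{oracle}
\err\le2\Lambda\sqrt{\frac{2k+2r+1}{2r+1}}\ \min\bigl\{\|p(Q)d^*\|:\ p\in\mathcal P_k\text{ is $\Lambda$-stable}\bigr\}.
\end{equation}
For $\Lambda=1$ the factor is $2\sqrt{2k+1}$ when $r=0$ and $N=2k$. It is at most $2\sqrt2$ when $r=k$ and $N=4k$.
\end{theorem}
\begin{proof}
Fix a $\Lambda$-stable $p\in\mathcal P_k$. Define a real even sequence $\psi$ by
\[
\widehat\psi(\theta)=\sum_{|j|\le m}\psi_je^{\mathrm{i}j\theta}
=p\Bigl(\frac{1-\cos\theta}{2}\Bigr)\,\frac1{2r+1}\sum_{|j|\le r}e^{\mathrm{i}j\theta}.
\]
Then $\one'\psi=\widehat\psi(0)=1$. Parseval's identity gives $\|\psi\|_2^2\le\Lambda^2/(2r+1)=\beta^2$.

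Apply Lemma \ref{swap} at observer $o$ with $a=[d^*]_o$. By \eqref{wave}, entry $t$ of $Y\psi-a\one$ is $-[v_t]_o$, where
\[
v_t=\sum_j\psi_jT_{|t+j|}(P)d^* .
\]
On the eigenspace of $P$ with eigenvalue $\cos\theta$, the operator in this sum acts as
$\sum_j\psi_j\cos((t+j)\theta)=\cos(t\theta)\widehat\psi(\theta)$. This is $p((1-\cos\theta)/2)$ times a number of modulus at most one. Hence $\|v_t\|\le\|p(Q)d^*\|$. Squaring the bound of the lemma and summing with the weights $\mu_o$ gives
\[
\err^2\le4\beta^2\sum_{|t|\le m}\|v_t\|^2\le4\beta^2(2m+1)\|p(Q)d^*\|^2 . \qedhere
\]
\end{proof}

The rule tolerates errors in the record. Suppose every reading is off by at most $\eta$. The perturbed matrix $Y$ is still symmetric, and $Y\psi$ changes by at most $\Lambda\eta\sqrt{4m+1}$ in norm because $|\widehat\psi|\le\Lambda$. For $r=k$, the bound at each observer therefore grows by at most $4\Lambda^2\eta$.

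\begin{corollary}\label{rates}
Run Algorithm \ref{a1} with $r=k$, so that $N=4k$.
\begin{enumerate}
\item[(a)] If $\Lambda=1$ and every eigenvalue of $P$ other than $1$ is at most $\bar\rho\in(0,1)$, then
\[
\err\le6\exp\bigl(-N\sqrt{(1-\bar\rho)/8}\bigr)\|d^*\| .
\]
\item[(b)] Suppose $S\subset[\gamma_0,1]$, at most $\nu\le k$ points of $S$ lie below $\gamma_1\in(0,1)$, and $\Lambda\ge\gamma_0^{-\nu}$. Then
\[
\err\le6\Lambda^2\exp\bigl(-2(k-\nu)\sqrt{\gamma_1}\bigr)\|d^*\| .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), insert in \eqref{oracle} the Chebyshev polynomial of $[(1-\bar\rho)/2,1]$ and use \eqref{cheb} and \eqref{calc}. For (b), take the Chebyshev polynomial of degree $k-\nu$ for $[\gamma_1,1]$. Multiply it by $1-s/s'$ for each $s'\in S$ below $\gamma_1$. Each such factor has modulus at most $1/\gamma_0$ on $[0,1]$.
\end{proof}

When $\bar\rho$ bounds the second largest eigenvalue modulus of $P$, the ADD direction with the same radius has the guarantee $\bar\rho^N$. Part (a) replaces $1-\bar\rho$ by its square root in the exponent, and the algorithm is not told $\bar\rho$. For one prescribed accuracy, Chebyshev runs of doubling length would also do this. Coefficients fixed in advance cannot give (a) for all gaps at once: there are no constants $C,c>0$ and polynomials $p_N\in\mathcal P_N$ with $|p_N(s)|\le Ce^{-cN\sqrt s}$ on $[0,1]$ for all $N$ \cite{it}. Part (b), with $\Lambda=\gamma_0^{-\nu}$, shows that a few bottlenecks enter only through $\log(1/\gamma_0)$, as they do for conjugate gradients.

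\subsection{Unions of Spectra}

Two explanations of one record in Algorithm \ref{a2} differ by a signal whose spectrum is the union of their spectra. We therefore need the following result.

\begin{theorem}\label{union}
Let $0<\gamma<1$ and $\ell=\log(32/\gamma)$. Let $S_1,S_2\subset[\gamma,1]$ be nonempty compact sets with $M_{k_1}(S_1)\le1/2$ and $M_{k_2}(S_2)\le1/2$. Then for every $N\ge1$,
\begin{equation}\label{product}
M_N(S_1\cup S_2)\le2\exp\Bigl(4\ell^2-\frac{N}{8k_1k_2\ell^2}\Bigr).
\end{equation}
In particular $M_N(S_1\cup S_2)\le1/2$ for some $N=O(k_1k_2\ell^4)$.
\end{theorem}

Multiplying the two polynomials does not prove this, because each may be huge on the other set. We use potential theory instead, and first recall the standard facts that we need \cite{rans,st}.

An \emph{interval set} is a nonempty finite union of nondegenerate compact intervals in $(0,\infty)$. For such a set $K$, let $G_K(z,w)$ be the Green function of its complement in the Riemann sphere, extended by zero on $K$. It is symmetric, positive off $K$, and continuous away from the pole. Let $\omega_K(w,\cdot)$ be harmonic measure on $K$ seen from $w$, and write $\Gamma(K)=G_K(0,\infty)$.

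If $K\subset K'$, then $G_{K'}\le G_K$, and $\omega_{K'}(w,\cdot)\le\omega_K(w,\cdot)$ on $K$. Moreover, for distinct $z,w\notin K'$,
\begin{equation}\label{sweep}
G_K(z,w)=G_{K'}(z,w)+\int G_K(z,x)\,\omega_{K'}(w,dx).
\end{equation}
For distinct finite $z,w\notin K$,
\begin{align}
G_K(z,w)&=G_K(w,\infty)+\int\log\Bigl|\frac{z-t}{z-w}\Bigr|\,\omega_K(w,dt),\label{rep1}\\
G_K(z,\infty)&=\Gamma(K)+\int\log\Bigl|1-\frac zt\Bigr|\,\omega_K(\infty,dt).\label{rep2}
\end{align}
Finally, the Bernstein--Walsh inequality states that
\begin{equation}\label{bw}
M_m(K)\ge e^{-m\Gamma(K)} .
\end{equation}

\begin{lemma}\label{cross}
Let $K$ be an interval set. Let $a,b,c,d\notin K$ be distinct points in this cyclic order on $\mathbb R\cup\{\infty\}$. Then
\[
G_K(a,c)\,G_K(b,d)\le G_K(a,b)\,G_K(c,d).
\]
\end{lemma}
\begin{proof}
Otherwise there is $\tau>0$ such that $h=G_K(\cdot,a)-\tau G_K(\cdot,d)$ satisfies $h(b)<0<h(c)$. The function $h$ vanishes on $K$, equals $+\infty$ at $a$ and $-\infty$ at $d$, and is harmonic elsewhere. By the maximum principle, the component of $\{h>0\}$ that contains $c$ also contains $a$. Likewise the component of $\{h<0\}$ that contains $b$ also contains $d$.

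So a path joins $c$ to $a$ in $\{h>0\}$, and another joins $b$ to $d$ in $\{h<0\}$. Since $h(\bar z)=h(z)$, we may fold both paths into the closed upper half-plane. Together with $\infty$ this is a closed disk, and the endpoints of the paths interlace on its boundary. Hence the paths meet, which is impossible.
\end{proof}

\begin{lemma}\label{super}
For interval sets $K_0,F_1,F_2$,
\[
\Gamma(K_0\cup F_1\cup F_2)\,\Gamma(K_0)\ge\Gamma(K_0\cup F_1)\,\Gamma(K_0\cup F_2).
\]
\end{lemma}
\begin{proof}
Let $K$ be an interval set, and let $I,J\subset(0,\infty)$ be nondegenerate compact intervals with $\max I\le\min J$. We first show that
\begin{equation}\label{ratio}
\frac{G_{K\cup J}(x,\infty)}{\Gamma(K\cup J)}\le\frac{G_K(x,\infty)}{\Gamma(K)}\qquad(x\in I).
\end{equation}
The left side is zero if $x\in K\cup J$, so assume otherwise. For $z\in\{0,x\}$, identity \eqref{sweep} gives
\[
1-\frac{G_{K\cup J}(z,\infty)}{G_K(z,\infty)}
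=\int_{J\setminus K}\frac{G_K(z,y)}{G_K(z,\infty)}\,\omega_{K\cup J}(\infty,dy).
\]
By Lemma \ref{cross} for the points $(x,y,\infty,0)$, the integrand is at least as large for $z=x$ as for $z=0$. This proves \eqref{ratio}.

Identity \eqref{sweep} also gives
\[
1-\frac{\Gamma(K\cup I)}{\Gamma(K)}=\int_I\frac{G_K(x,\infty)}{\Gamma(K)}\,\omega_{K\cup I}(0,dx).
\]
Replace $K$ by $K\cup J$ in this formula. The integrand does not increase, by \eqref{ratio}, and neither does the measure on $I$. Therefore
\begin{equation}\label{pair}
\Gamma(K\cup I\cup J)\,\Gamma(K)\ge\Gamma(K\cup I)\,\Gamma(K\cup J).
\end{equation}

Now cut $F_1\cup F_2$ into finitely many nondegenerate closed intervals with disjoint interiors, so that each $F_i$ is the union of a subfamily $\mathcal A_i$. For a subfamily $\mathcal A$ put $f(\mathcal A)=\log\Gamma(K_0\cup\bigcup\mathcal A)$. Inequality \eqref{pair} holds for every pair of distinct pieces and every $K$, so $f$ is supermodular. Thus
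\[
f(\mathcal A_1\cup\mathcal A_2)+f(\mathcal A_1\cap\mathcal A_2)\ge f(\mathcal A_1)+f(\mathcal A_2).
\]
The claim follows because $f(\mathcal A_1\cap\mathcal A_2)\le f(\emptyset)$.
\end{proof}

Lemma \ref{super} is the product law for asymptotic rates. To pass to finite degree we use the classical structure of extremal polynomials; see also \cite{csz}.

\begin{lemma}\label{bands}
Let $S\subset(0,\infty)$ be compact, let $m\ge1$ and $M=M_m(S)>0$, and let $p$ attain this minimum. There are points $x_0<\dots<x_m$ of $S$ such that
\[
F=\{z\in\mathbb C:\ p(z)\in[-M,M]\}\supset S
\]
is a union of $m$ real intervals, called bands, one in each $[x_{j-1},x_j]$. Each band contains one root of $p$ and has measure $1/m$ under $\omega_F(\infty,\cdot)$. Moreover $m\Gamma(F)=\arccosh(1/M)$.
\end{lemma}
\begin{proof}
The functions $s,\dots,s^m$ form a Haar system on $(0,\infty)$. By the alternation theorem, $p$ takes the values $\pm M$ alternately at $m+1$ points of $S$. Every value in $(-M,M)$ is then taken in each of the $m$ intervals $(x_{j-1},x_j)$. It is thus taken exactly once in each, and nowhere else in $\mathbb C$. Taking closures gives the bands.

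With $\Delta=p/M$, the function $m^{-1}\log|\Delta+\sqrt{\Delta^2-1}|$ has the defining properties of $G_F(\cdot,\infty)$. Its value at $0$ is $m^{-1}\arccosh(1/M)$. The corresponding measure is $|d\arccos\Delta|/(\pi m)$, which gives mass $1/m$ to each band.
\end{proof}

\begin{lemma}\label{decay}
Let $F\subset[\gamma,1]$ be as in Lemma \ref{bands}, with $M=1/2$. If $x\in[\gamma,1]\setminus F$ lies to the right of at least $j$ bands, then
\[
G_F(x,0)\le\frac{4\ell}{4+j}.
\]
\end{lemma}
\begin{proof}
Formula \eqref{rep1} with $w=0$ gives $G_F(x,0)\le G_F(-x,0)$. Lemma \ref{cross} for the points $(-x,-x/2,0,\infty)$ gives
\[
G_F(-x,0)\le G_F(-x/2,-x)\,\frac{\Gamma(F)}{G_F(-x/2,\infty)} .
\]
We have $\Gamma(F)=m^{-1}\log(2+\sqrt3)$. By \eqref{rep2},
\[
G_F(-x/2,\infty)\ge\Gamma(F)+\frac jm\log\frac32\ge\Bigl(1+\frac j4\Bigr)\Gamma(F).
\]
By \eqref{rep1} and \eqref{rep2},
\[
G_F(-x/2,-x)\le\Gamma(F)+\log\Bigl(1+\frac x\gamma\Bigr)+\log\Bigl(1+\frac2x\Bigr)
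\le\log(2+\sqrt3)+\log\frac6\gamma\le\ell . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{union}]
\emph{Step 1: enlarging the spectra.} Write a member of $\mathcal P_k$ as $\prod_{j=1}^k(1-\alpha_js)$ with $\alpha_j\in\mathbb C$. Projecting $\alpha_j$ onto $[1,1/\gamma]$ does not increase $|1-\alpha_js|=s|1/s-\alpha_j|$ for any $s\in[\gamma,1]$. So for subsets of $[\gamma,1]$, the minimum defining $M_k$ may be taken over a uniformly Lipschitz family. Hence $M_k$ is continuous in the Hausdorff distance on such subsets.

If $M_{k_i}([\gamma,1])\le1/2$ for some $i$, then taking powers gives $M_N(S_1\cup S_2)\le2^{-\lfloor N/k_i\rfloor}$, which implies \eqref{product}. Assume the contrary. Then $k_i<1/\sqrt\gamma$ by \eqref{cheb}. By continuity, for some $\delta_i\ge0$ the closed $\delta_i$-neighborhood of $S_i$ in $[\gamma,1]$ has $M_{k_i}$ exactly $1/2$. Lemma \ref{bands} then yields a polynomial $p_i\in\mathcal P_{k_i}$ and a set $F_i$ with $k_i$ bands, where $S_i\subset F_i\subset[\gamma,1]$. Put
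\[
K_0=[1,2],\qquad K=K_0\cup F_1\cup F_2 .
\]

\emph{Step 2: the rate of $K$.} The roots of $p_i$ lie in $[\gamma,1]$, so $|p_i|\le(2/\gamma)^{k_i}$ on $K_0$. Multiply $p_i$ by $(1-s/2)^u$ with $u=\lceil k_i\log_2(2/\gamma)\rceil+1$. The product has modulus at most $1/2$ on $K_0\cup F_i$, and degree at most $k_i\log_2(16/\gamma)$. By \eqref{bw},
\[
\Gamma(K_0\cup F_i)\ge\frac{(\log2)^2}{k_i\ell}.
\]
Since $\Gamma(K_0)=\arccosh3$, Lemma \ref{super} gives
\begin{equation}\label{rateK}
\Gamma(K)\ge\frac{(\log2)^4}{k_1k_2\ell^2\arccosh3}\ge\frac1{8k_1k_2\ell^2}.
\end{equation}

\emph{Step 3: the gaps of $K$.} Let $U$ be a bounded component of $\mathbb R\setminus K$. It lies in $[\gamma,1]$. Its left endpoint is the right endpoint of the $j$th band of $F_i$ for some pair $(i,j)$, and different components have different pairs. On $U$ we have $G_K(\cdot,0)\le G_{F_i}(\cdot,0)\le4\ell/(4+j)$ by Lemma \ref{decay}. Using $k_i<1/\sqrt\gamma$,
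\begin{equation}\label{gaps}
\sum_U\ \sup_{x\in U}G_K(x,0)\le4\ell\sum_{i=1}^2\log\Bigl(1+\frac{k_i}4\Bigr)\le4\ell^2 .
\end{equation}

\emph{Step 4: finite degree.} The set $K$ is infinite, so $M_N(K)>0$. Apply Lemma \ref{bands} to $K$ with degree $N$. It gives a set $F$ that contains $K$ and lies in the convex hull of $K$. A component $U$ contains none of the points $x_j$, so it meets at most one band of $F$. Hence $\omega_F(\infty,U)\le1/N$. By \eqref{sweep} and \eqref{gaps},
\[
\Gamma(K)=\Gamma(F)+\int G_K(0,x)\,\omega_F(\infty,dx)
\le\frac1N\log\frac2{M_N(K)}+\frac{4\ell^2}N .
\]
Combining this with \eqref{rateK} and $S_1\cup S_2\subset K$ proves \eqref{product}.
\end{proof}

\subsection{Arbitrary Stepsizes}

We can now compete with global searches whose polynomials are not bounded at all.

\begin{theorem}\label{general}
Suppose the spectrum of the problem satisfies $S\subset[\gamma,1]$ and $M_k(S)\le1/2$, and let $\ell=\log(32/\gamma)$. Then the private problem in Algorithm \ref{a2} has a minimizer at every observer, and
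\begin{equation}\label{main}
\err\le4(N+1)\exp\Bigl(4\ell^2-\frac N{8k^2\ell^2}\Bigr)\|d^*\| .
\end{equation}
In particular, relative error $\varepsilon\in(0,1)$ is reached with $N=O\bigl(k^2\ell^2(\ell^2+\log(k/\varepsilon))\bigr)$ exchanges.
\end{theorem}
\begin{proof}
The case $d^*=0$ is trivial. Otherwise choose $\min(N+1,|S|)$ points $s_l^*\in S$ that maximize the modulus of their Vandermonde determinant. Their Lagrange polynomials $L_l$ then satisfy $|L_l|\le1$ on $S$. Every polynomial $f$ of degree at most $N$ agrees with $\sum_lf(s_l^*)L_l$ on $S$.

For an observer $o$ put $a_l^*=[L_l(Q)d^*]_o$. By \eqref{wave},
\[
y_j=\sum_la_l^*\bigl(1-T_j(1-2s_l^*)\bigr),\qquad[d^*]_o=\sum_la_l^* .
\]
So $(a^*,s^*)$ is feasible, after padding with repeated points and zero weights if necessary. The feasible set is closed, by the continuity of $M_k$ shown in Step 1 above. Its sublevel sets are bounded, so a minimizer $(a,s)$ exists, and $\|a\|_1\le\|a^*\|_1$.

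Both pairs reproduce the record. With $c=\sum_la_l$, this means that
\begin{equation}\label{diff}
c-[d^*]_o=\sum_la_lf(s_l)-\sum_la_l^*f(s_l^*)
\end{equation}
for each $f(s)=T_j(1-2s)$ with $0\le j\le N$. These polynomials form a basis and all equal one at $0$, so their affine hull is $\mathcal P_N$. Hence \eqref{diff} holds for every $f\in\mathcal P_N$. Apply Theorem \ref{union} to the sets $\{s_0,\dots,s_N\}$ and $S$ to obtain
\[
|c-[d^*]_o|\le4\exp\Bigl(4\ell^2-\frac N{8k^2\ell^2}\Bigr)\sum_l\bigl|[L_l(Q)d^*]_o\bigr| .
\]
Take the weighted norm over observers. By Minkowski's inequality and \eqref{calc}, the last sum has norm at most $\sum_l\|L_l(Q)d^*\|\le(N+1)\|d^*\|$.
\end{proof}

The observers do not need to know $k$. Given $N$, $\gamma$ and $\varepsilon$, they can all use the largest $k$ for which the factor in \eqref{main} is at most $\varepsilon$. The guarantee then holds for every problem whose spectrum lies in $[\gamma,1]$ and can be halved in that many steps.

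\section{Lower Bounds}

The first two lower bounds hold for all $R$-hop algorithms, even those that know the network and $k$ and send messages of any size. We state the results for deterministic algorithms. For randomized ones the same proofs bound the expected error, by running two problems with the same random bits.

\begin{theorem}\label{lower}
Consider cycles with unit weights, and either kind of observer.
\begin{enumerate}
\item[(a)] On the cycle with $4k$ nodes, every $(2k-2)$-hop algorithm has positive error on some problem that a stable $k$-step method solves exactly.
\item[(b)] On the cycle with $4k^2$ nodes, every $R$-hop algorithm with $R+1\le k^2/2$ has $\err\ge\|d^*\|/2>0$ on some problem whose spectrum satisfies $M_k(S)\le1/2$ and $S\subset[1/(4k^4),1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Number the nodes $1,\dots,n$. The $l$th harmonic has frequency $\theta_l=2\pi l/n$ and is an eigenvector of $Q$ with eigenvalue $s=(1-\cos\theta_l)/2$. In both parts we take a vector $u$ of mean zero and divide the nonzero harmonics into two classes. This gives an orthogonal splitting $u=d_1-d_2$. The problems with solutions $d_1$ and $d_2$ have the same right side wherever $Hu$ vanishes. An observer that sees only such nodes returns the same output in both problems, although its two targets differ by $[u]_o$.

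(a) Let $n=4k$ and $u^i=i-(n+1)/2$, and split by the parity of $l$. The odd harmonics are annihilated by the multiplier $\cos k\theta$. The nonzero even harmonics are annihilated by
\[
\frac1{2k}\Bigl(\cos k\theta+\sum_{|j|<k}\cos j\theta\Bigr).
\]
As functions of $s$, both multipliers are stable members of $\mathcal P_k$. The vector $Hu$ vanishes except at nodes $1$ and $n$. Nodes $2k$ and $2k+1$ are at distance at least $2k-1$ from both. So node $2k$ and the edge $(2k,2k+1)$ cannot tell the two problems apart, and their readings of $u$ are nonzero.

(b) Let $n=4k^2$, and note that $k\ge2$. The nonzero eigenvalues lie in $[4/n^2,1]$, and we split them at $2/n$. Each class lies in an interval whose endpoints have ratio $2k^2$. By \eqref{cheb}, each has $M_k\le2e^{-\sqrt2}<1/2$.

For node observers let $u^i=1$ for $i\le n/2$ and $u^i=-1$ otherwise. For edge observers let $u^i=\min(i,n-i)-n/4$. In either case $u$ contains every odd harmonic, so $d_1,d_2\ne0$. All readings of $u$ are $\pm1$, and $n-4(R+1)\ge n/2$ observers see only nodes where $Hu$ vanishes. Hence the errors on the two problems satisfy
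\[
\err_1+\err_2\ge\frac{\|u\|}{\sqrt2}\ge\frac{\|d_1\|+\|d_2\|}2 . \qedhere
\]
\end{proof}

Algorithm \ref{a1} with $r=0$ uses $2k-1$ hops, so part (a) shows that its radius is optimal. In part (b) we have $\ell=O(\log k)$, so Theorem \ref{general} is optimal up to logarithmic factors.

The problems in part (b) use only part of the spectrum of the cycle. If conjugate gradients is fast for all demands, an algorithm that explores the network may do better. For rules that use only their own record, as ours do, the square is still necessary.

\begin{theorem}\label{whole}
Let $h\ge1$, $k=2h+1$ and $N<h^2$. Suppose every node outputs a given function of its readings $y_0,\dots,y_N$. Then there is a weighted path whose entire nonzero spectrum has $M_k\le1/2$, and a problem on it whose node error is positive and at least $\|d^*\|/10$.
\end{theorem}
\begin{proof}
Put $q=8h^2$ and $\theta_l=2\pi l/q$. On the integers modulo $q$, convolve the indicators of $[-2N,2N]$ and $[-N,N]$ and divide by $2N+1$. The result is even, equals $1$ on $[-N,N]$, and has mean $(4N+1)/q\le1/2$. By the Cauchy--Schwarz inequality, the moduli of its Fourier coefficients sum to at most $\sqrt2$. Subtracting the mean and rescaling gives real numbers $a_l$ with
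\begin{equation}\label{flat}
\sum_{l=1}^{q/2}a_l\cos j\theta_l=1\quad(0\le j\le N),\qquad\sum_l|a_l|\le3 .
\end{equation}
Let $\mathcal C_1$ contain the indices with $\sin^2\theta_l\le4/q$, and let $\mathcal C_2$ contain the rest. The set $X_i=\{\cos\theta_l:l\in\mathcal C_i\}\cup\{\pm1\}$ is symmetric about zero. Choose a symmetric probability measure with support $X_i$ that gives mass $\pi_l\ge|a_l|/8$ to $\cos\theta_l$ for each $l\in\mathcal C_i$.

This measure is the spectral measure, at the first coordinate, of a Jacobi matrix $J$ with zero diagonal, positive off-diagonal entries and spectrum $X_i$. Let $v>0$ satisfy $Jv=v$. The path with weights $w_{(j,j+1)}=v^jJ_{j,j+1}v^{j+1}$ has $P=V^{-1}JV$, where $V=\operatorname{diag}(v)$.

Consider an eigenvalue $s=(1-\cos\theta_l)/2$ of $Q$ other than $0$ and $1$. The number $4s(1-s)=\sin^2\theta_l$ lies in $[16/q^2,4/q]$ for $i=1$, and in $[4/q,1]$ for $i=2$. The endpoints of both intervals have ratio $2h^2$. Let $p\in\mathcal P_h$ be the Chebyshev polynomial of the relevant interval. By \eqref{cheb}, the polynomial $(1-s)\,p(4s(1-s))\in\mathcal P_k$ has modulus at most $1/2$ on the entire nonzero spectrum.

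Let $\Pi_l$ be the spectral projection of $P$ for $\cos\theta_l$, and let $e_1$ be the first unit vector. Then $[\Pi_le_1]_1=\pi_l$ and $\|\Pi_le_1\|^2=D_{11}\pi_l$. On path $i$ take the problem with solution
\[
d_i=(-1)^{i-1}\sum_{l\in\mathcal C_i}\frac{a_l}{\pi_l}\,\Pi_le_1 .
\]
It satisfies $\|d_i\|^2=D_{11}\sum_{l\in\mathcal C_i}a_l^2/\pi_l\le24D_{11}$. By \eqref{wave} and \eqref{flat}, node $1$ has the same record in both problems, while its two targets differ by $1$. In one of them, therefore, $\err\ge\sqrt{D_{11}}/2\ge\|d_i\|/10$.
\end{proof}

\section{Conclusion}

For quadratic network flows and Newton systems, the nodes need not agree on a stepsize. A private least squares problem competes with every stable centralized choice, and doubling the radius is necessary and sufficient for this. Unrestricted global searches are more powerful, but only polynomially so. If they halve the error in $k$ steps throughout a spectrum, then about $k^2$ hops suffice up to logarithmic factors, and there are cycles on which this many are needed.

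Two questions are left open. One is whether the bound of Theorem \ref{general} can be attained with polynomial computation at each node. The other concerns nonquadratic costs, where our results give the accuracy of each Newton direction but do not provide a global convergence guarantee for the outer iteration.

\begin{thebibliography}{99}
\bibitem{zrj} M. Zargham, A. Ribeiro, and A. Jadbabaie, \emph{A distributed line search for network optimization}, Proc. American Control Conference, 2012.
\bibitem{add} M. Zargham, A. Ribeiro, A. Ozdaglar, and A. Jadbabaie, \emph{Accelerated dual descent for network optimization}, Proc. American Control Conference, 2011.
\bibitem{ksg} I. Kuruzov, G. Scutari, and A. Gasnikov, \emph{Achieving linear convergence with parameter-free algorithms in decentralized optimization}, NeurIPS, 2024.
\bibitem{cks} X. Chen, I. Kuruzov, and G. Scutari, \emph{A line-search-free method for adaptive decentralized optimization}, arXiv:2605.00711, 2026.
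\bibitem{gsj} E. Ghadimi, I. Shames, and M. Johansson, \emph{Multi-step gradient methods for networked optimization}, IEEE Trans. Signal Process. \textbf{61} (2013).
\bibitem{ols} A. Olshevsky, \emph{Linear time average consensus and distributed optimization on fixed graphs}, SIAM J. Control Optim. \textbf{55} (2017).
\bibitem{bbg} R. Berthier, F. Bach, and P. Gaillard, \emph{Accelerated gossip in networks of given dimension using Jacobi polynomial iterations}, SIAM J. Math. Data Sci. \textbf{2} (2020).
\bibitem{sab} D. Scieur, A. d'Aspremont, and F. Bach, \emph{Regularized nonlinear acceleration}, NeurIPS, 2016.
\bibitem{sh} S. Sundaram and C. N. Hadjicostis, \emph{Finite-time distributed consensus in graphs with time-invariant topologies}, Proc. American Control Conference, 2007.
\bibitem{kf} E. Kokiopoulou and P. Frossard, \emph{Accelerating distributed consensus using extrapolation}, IEEE Signal Process. Lett. \textbf{14} (2007).
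\bibitem{cm} R. L. G. Cavalcante and B. Mulgrew, \emph{Adaptive filter algorithms for accelerated discrete-time consensus}, IEEE Trans. Signal Process. \textbf{58} (2010).
\bibitem{yuan} Y. Yuan, G.-B. Stan, L. Shi, M. Barahona, and J. Gon\c{c}alves, \emph{Decentralised minimum-time consensus}, Automatica \textbf{49} (2013).
\bibitem{rude} U. R\"ude, \emph{Conjugate gradient methods are not efficient: Experimental study of the locality limitation}, arXiv:2601.10322, 2026.
\bibitem{apes} P. Stoica, H. Li, and J. Li, \emph{A new derivation of the APES filter}, IEEE Signal Process. Lett. \textbf{6} (1999).
\bibitem{jn} A. Juditsky and A. Nemirovski, \emph{Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities}, Appl. Comput. Harmon. Anal. \textbf{27} (2009).
\bibitem{al} O. Axelsson and G. Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math. \textbf{48} (1986).
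\bibitem{bsls} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, \emph{Big-step-little-step: Efficient gradient methods for objectives with multiple scales}, COLT, 2022.
\bibitem{fomin} S. Fomin, \emph{Loop-erased walks and total positivity}, Trans. Amer. Math. Soc. \textbf{353} (2001).
\bibitem{csz} J. S. Christiansen, B. Simon, and M. Zinchenko, \emph{Asymptotics of Chebyshev polynomials, V. Residual polynomials}, Ramanujan J. \textbf{61} (2023).
\bibitem{green} A. Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math. \textbf{33} (1979).
\bibitem{it} K. G. Ivanov and V. Totik, \emph{Fast decreasing polynomials}, Constr. Approx. \textbf{6} (1990).
\bibitem{rans} T. Ransford, \emph{Potential theory in the complex plane}, Cambridge University Press, 1995.
\bibitem{st} E. B. Saff and V. Totik, \emph{Logarithmic potentials with external fields}, Springer, 1997.
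\end{thebibliography}
\end{document}
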